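# A Short Proof of Merener's Theorem on De-Anonymization via Linkage Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an adversary holds a de-identified database with $n$ records, and learns approximate values of $m$ random non-null attributes of one of them. Merener proved that, if the errors are uniformly bounded in a pseudometric, a matching record of minimum support is likely to resemble the target once $m$ reaches an explicit threshold, logarithmic in $n$.

We prove this theorem in three short paragraphs, with the same hypotheses, algorithm and constants. The proof uses no lemmas and treats both of Merener's similarity measures at once. It looks at the distribution of the adversary's output: every record that is output often is close to the target, and the other records carry little probability in total.

We then recover the versions for supports and for sparse databases. We also obtain the version for long tails, with a threshold that is larger by at most one attribute, and show by an example that the published threshold for that version is insufficient.

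**Keywords.** Linkage attack, de-anonymization, database privacy, minimum support

## 1 Introduction

Deleting names from a database need not hide who is in it. In a *linkage attack*, an adversary compares a few facts about a person with the published records, and reads the remaining attributes from a record that fits. Narayanan and Shmatikov [5] carried out such an attack on the Netflix database, and proposed a general bound on the number of facts needed.

Merener [4] showed that the algorithm behind that bound, which returns a random matching record, can miss the claimed guarantee when there are errors or null entries. His main result [4, Theorem 4] restores a guarantee by assuming a triangle inequality and returning a matching record with as few non-null entries as possible.

Our contribution is a simpler proof of that result. The original proof starts from the records that are far from the target, and works backwards to the probability that one of them matches. We start from a record that is output with probability at least $\gamma^m$, for a suitable $\gamma<1$. It must agree with the target on a fraction at least $\gamma$ of the target's support, and its own support is no larger than the target's. Substituting these two facts into the definition of similarity finishes the proof.

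### 1.1 Related Work

The closest work is [4], which contains the only earlier proof of the theorem that we know of. The hypotheses and the algorithm are Merener's, as are the ideas of using the triangle inequality and of comparing support sizes. Datta, Sharma and Sinha [3] analyze another variant of the attack in [5], under different assumptions.

The underlying probabilistic principle is classical: among finitely many hypotheses, one that fits enough random observations probably fits most possible observations. This is the Occam's razor argument of Blumer, Ehrenfeucht, Haussler and Warmuth [1], and it also drives the union bounds in [5] and [4]. We use it in contrapositive form.

Cohen, Mansour, Moran and Shao [2] analyze the smallest consistent hypothesis for learning a set from random elements, and use minimality to pass from recall to precision. This parallels the role of minimum support here, although their bounds come from uniform convergence and do not give Merener's constants. Generating a random subset by repeated independent draws, as we do below, is a standard device. Our proofs do not rely on any cited result.

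### 1.2 Organization of the Paper

Section 2 sets up the model, and Section 3 states the theorem and outlines its original proof. The new proof is in Section 4.1. Sections 4.2 and 4.3 deal with sparsity and long tails, and are not needed for the main theorem.

## 2 Preliminaries

### 2.1 Motivation

Suppose that the target rated 100 movies, and that the adversary sees $m$ of these ratings, chosen at random and without error. A record that is returned with probability at least $0.9^m$ must share at least 90 of the 100 ratings, since otherwise it would not even match that often. The adversary could have returned the target and prefers short records, so the returned record has at most 100 ratings. The two records therefore involve at most 110 movies, and their similarity is at least $90/110$.

The proof in Section 4.1 is this computation with $\gamma$ in place of $0.9$.

### 2.2 Definitions

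We use the model of [4]. Throughout, $\sigma,p\in(0,1)$, $\varepsilon\in[0,1)$, and $m$ is a positive integer.

**Definition 1.** A *database* $D$ is an $n\times c$ array over a set $\mathbb V$ that contains a null symbol $\perp$. Its rows are *records* and its columns are *attributes*. The *support* of a record $x$ is $supp(x)=\{i: x_i\neq\perp\}$. The database is *$m$-supported* if $|supp(x)|\ge m$ for every record $x$.

**Definition 2.** A *similarity on values* is a symmetric function $sim:\mathbb V\times\mathbb V\to[0,1]$ with $sim(\perp,a)=0$ for all $a$, and $sim(a,a)=1$ for $a\ne\perp$. It gives two similarities on records:

$$Sim(x,y)=\frac{|\{i: sim(x_i,y_i)\ge 1-\varepsilon\}|}{|supp(x)\cup supp(y)|},\tag{2.1}$$

$$Sim(x,y)=\frac{\sum_i sim(x_i,y_i)}{|supp(x)\cup supp(y)|}.\tag{2.2}$$

**Definition 3.** Let $D'$ have the same size as $D$, and write $r'$ for its row corresponding to $r\in D$. For $h>0$, the databases are *$h$-similar* if, for every $r\in D$, we have $supp(r')=supp(r)$ and $sim(r_i,r'_i)\ge h$ for all $i\in supp(r)$.

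**Definition 4.** Let $D$ be $m$-supported. Choose a *target* row $R$ of $D$ uniformly, and then an $m$-element set $S\subseteq supp(R)$ uniformly. Let $R'|_S$ be $R'$ with the entries outside $S$ replaced by $\perp$. An algorithm $A$ *$(\sigma,p,m)$-de-anonymizes* $D$ if

$$P\big[Sim(R,A(R'|_S,D))\ge\sigma\big]\ge p.$$

## 3 A Theorem on De-Anonymization

**Algorithm $\hat A$** [4]. On input $(r'|_s,D)$, call $y\in D$ a *candidate* if $sim(r'_i,y_i)\ge 1-\varepsilon/2$ for all $i\in s$. Output a candidate whose support has minimum size. Ties may be broken by any rule, deterministic or random.

**Theorem 1** (Merener [4, Theorem 4]). *Let $D$ be $m$-supported, let $D$ and $D'$ be $(1-\varepsilon/2)$-similar, and let $1-sim$ satisfy the triangle inequality on $\mathbb V\setminus\{\perp\}$. Then $\hat A$ $(\sigma,p,m)$-de-anonymizes $D$ in each of these cases:*

*(1) $Sim$ is (2.1) and $m\ge\dfrac{\log(n/(1-p))}{\log((1+\sigma)/(2\sigma))}$.*

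*(2) $Sim$ is (2.2), $\sigma<1-\varepsilon$, and $m\ge\dfrac{\log(n/(1-p))}{\log((1-\varepsilon+\sigma)/(2\sigma))}$.*

The proof in [4] fixes the target and takes a union bound over an auxiliary family of records, defined by conditions on both similarity and support size. One lemma converts low similarity into a bound on the number of agreements, by solving an inequality in which that number appears on both sides. Another estimates a ratio of binomial coefficients. This gives case (1), and case (2) is then deduced by a change of parameters.

## 4 Results

### 4.1 Frequent Outputs Are Close to the Target

**Notation.** Let $\lambda=1$ in case (1) and $\lambda=1-\varepsilon$ in case (2), and put $\gamma=2\sigma/(\lambda+\sigma)\in(0,1)$. In both cases the hypothesis on $m$ reads $n\gamma^m\le 1-p$.

Say that records $r$ and $y$ *agree* at $i$ if $sim(r_i,y_i)\ge1-\varepsilon$. Such an $i$ lies in both supports, and contributes at least $\lambda$ to the numerator of $Sim(r,y)$.

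*Proof of Theorem 1.* Fix any target $r$, and let $u=|supp(r)|$. Generate $S$ by drawing independent uniform elements of $supp(r)$ until $m$ different ones have appeared. By symmetry, $S$ is a uniform $m$-element subset. Since $r$ is always a candidate, the output $Y$ exists and $|supp(Y)|\le u$.

Call a record $y$ *frequent* if $P[Y=y]\ge\gamma^m$. The other records have total probability at most $n\gamma^m\le1-p$. So it suffices to show that $Sim(r,y)\ge\sigma$ for every frequent $y$.

Let $y$ be frequent, and let $g$ be the number of attributes at which it agrees with $r$. When $Y=y$, both $r_i$ and $y_i$ are within distance $\varepsilon/2$ of $r'_i$ for every $i\in S$, where the distance is $1-sim$ and all three values are non-null. By the triangle inequality, the first $m$ draws then all fall among the $g$ agreements. Hence $\gamma^m\le P[Y=y]\le(g/u)^m$, that is, $g\ge\gamma u$. The two supports have at most $u$ elements each and share at least $g$, so

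$$Sim(r,y)\ \ge\ \frac{\lambda g}{2u-g}\ \ge\ \frac{\lambda\gamma}{2-\gamma}\ =\ \sigma.\qquad\square$$

**Remark 1.** The last paragraph works for any probability threshold. It shows that every record $y$ that is output with positive probability satisfies

$$Sim(r,y)\ge\frac{\lambda t}{2-t},\qquad\text{where } t=P[Y=y]^{1/m}.$$

Both constants in Theorem 1 come from solving $\lambda t/(2-t)=\sigma$.

The version for arbitrary errors in the values is a special case.

**Corollary 2** ([4, Theorem 6]). *Let $D$ be $m$-supported, let $D'$ have its null entries in the same places as $D$, and let $m$ satisfy the bound in case (1). Then returning a record of minimum support among those with $S\subseteq supp(y)$ gives a $(\sigma,p,m)$-de-anonymization for*

$$Sim(x,y)=\frac{|supp(x)\cap supp(y)|}{|supp(x)\cup supp(y)|}.$$

*Proof.* Take $\varepsilon=0$, and $sim(a,b)=1$ for all non-null $a,b$. The hypotheses of Theorem 1 hold, $\hat A$ becomes the stated algorithm, and (2.1) becomes the stated similarity. $\square$

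### 4.2 Exact Recovery Under Sparsity

**Definition 5.** A row of $D$ is *$\sigma$-isolated* if its similarity to every other row is less than $\sigma$. The database is *$(\sigma,\delta)$-sparse* if at most $\delta n$ of its rows fail to be $\sigma$-isolated.

**Corollary 3** ([4, Theorem 8]). *Assume the hypotheses of Theorem 1 or of Corollary 2, with $p=1-\delta$. If $D$ is $(\sigma,\delta)$-sparse for the corresponding $Sim$, then the output equals the target with probability at least $1-2\delta$.*

*Proof.* If the output differs from the target, then either their similarity is less than $\sigma$ or the target is not $\sigma$-isolated. Each of these events has probability at most $\delta$. $\square$

### 4.3 Databases With a Long Tail

**Definition 6.** Let $\tau,\kappa\in(0,1]$. Suppose that no column of $D$ is entirely null, and that the columns are in non-increasing order of their numbers of non-null entries. Then $D$ has a *$(\tau,\kappa)$-tail* if column $\lceil\tau c\rceil$ has $\lfloor\kappa n\rfloor$ non-null entries. We call the attributes $i\ge\tau c$ *rare*. Each of them is non-null in at most $\kappa n$ records.

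In this setting, [4] modifies the sampling in Definition 4. The target is uniform among the records that have a rare attribute in their support. The revealed set is $S=\tilde S\cup\{I\}$, where $I$ is a uniform rare attribute in the target's support, and $\tilde S$ is an independent uniform $(m-1)$-element subset of that support.

**Theorem 4.** *Let $D$ have a $(\tau,\kappa)$-tail, and use the sampling just described. Then both cases of Theorem 1 hold, with the other hypotheses unchanged, when the bound on $m$ is replaced by*

$$m\ge 1+L,\qquad L=\frac{\log(\kappa n/(1-p))}{\log((\lambda+\sigma)/(2\sigma))}.$$

*Proof.* Since $\kappa n\ge1$, we have $L>0$ and so $m-1\ge1$. Fix the target and $I$, and generate $\tilde S$ by independent draws. Every candidate is non-null at $I$, so $Y$ has at most $\kappa n$ possible values. Call $y$ frequent if $P[Y=y]\ge\gamma^{m-1}$. The other records have total probability at most $\kappa n\gamma^{m-1}\le 1-p$. For frequent $y$, the last paragraph of the proof of Theorem 1, applied to the first $m-1$ draws, gives $Sim(r,y)\ge\sigma$. $\square$

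Theorem 9 of [4] states case (1) under the condition $m>L$, although its proof needs $m-1\ge L$. The following example shows that $m>L$ does not suffice. This does not affect Theorem 1.

**Example 1.** Let $D=D'$ consist of the two rows $(1,\dots,1,0)$ and $(2,\dots,2,0)$, each of length 13. Let $sim$ test equality of non-null values, and take $\varepsilon=0$, $\tau=\kappa=1$, $\sigma=1/12$ and $p=2/3$. Then $L=\log 6/\log 6.5<1$, so $m=1$ satisfies $m>L$.

Only the last attribute is revealed, so $\hat A$ receives the same input for both targets and returns the wrong row with probability $1/2$. The rows have similarity $1/13<\sigma$. The probability of success is therefore $1/2<p$.

## 5 Conclusions

Merener's theorem follows from one observation: the probability with which $\hat A$ returns a record gives a lower bound on the similarity of that record to the target. Our proof uses the triangle inequality and minimum support for the same purposes as the original. Arguing forwards from the output reduces the lemma on set sizes to a substitution, and removes the auxiliary family of false matches. Independent draws remove the binomial estimate, and a single computation covers both similarity measures with the original constants.

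## References

[1] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. K. (1987) Occam's Razor, Information Processing Letters, Vol. 24, Issue 6, 377-380

[2] Cohen, L., Mansour, Y., Moran, S., Shao, H. (2026) Online Set Learning from Precision and Recall Feedback, arXiv:2605.09565

[3] Datta, A., Sharma, D., Sinha, A. (2012) Provable De-anonymization of Large Datasets with Sparse Dimensions, Principles of Security and Trust, Springer, 229-248

[4] Merener, M. M. (2012) Theoretical Results on De-Anonymization via Linkage Attacks, Transactions on Data Privacy, Vol. 5, Issue 2, 377-402

[5] Narayanan, A., Shmatikov, V. (2008) Robust De-anonymization of Large Sparse Datasets, Proc. of the 2008 IEEE Symposium on Security and Privacy, 111-125
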